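# A Short Proof of the Context-Dependent Kernel Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahbi, Audibert, Rabarisoa and Keriven showed that an energy combining fidelity, context and entropy leads to a recursive kernel whose fixed point satisfies the Mercer condition. This note proves their result from three observations. Moving a matching toward its update lowers the energy. The exponent of the update is a Gram matrix up to a constant. The successive images of the unit ball shrink to a point. The proof needs no change of variables, Lagrange multiplier, kernel closure lemma or contraction theorem. It recovers the original conclusions and constants, removes one of the two conditions on the context weight, and shows that the limit is the unique global minimizer of the energy.

## 1. Introduction

A context-dependent kernel compares two interest points through their descriptors and, recursively, through their neighbors. To justify such a definition, one must show that it solves the intended matching problem, that it is positive semi-definite, and that the recursion converges.

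Earlier constructions fall into two families. In the first, the regularizer is an entropy and the recursion is exponential. The authors of [9] derive the recursion by substituting $k=\exp(-U^2)$ and differentiating a Lagrangian. They obtain the Mercer condition from closure properties of kernels, and convergence from a contraction in the $\ell_1$ norm. The companion papers [8, 10] develop the same three-term design. Related energies appear in softassign matching [7].

In the second family, the regularizer is quadratic and the recursion is affine. Positivity is then shown directly by concatenating content features and context features [4, Eq. (3)]. This argument is very short, but it concerns a different kernel.

### 1.1. Motivation and Contribution

The main result of [9] is that *the fixed point of the energy is a context-dependent Mercer kernel*. It consists of Propositions 1, 3 and 4 and Corollary 1 of that paper. All four are proved here from elementary calculus, linear algebra and compactness.

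The devices used are known:

- Descending toward the solution of a partly linearized problem is the generalized conditional gradient step [5].
- Representing Euclidean distance by half-spaces is due to Chentsov [1]. The resulting positivity of $e^{-\|a-b\|}$ is a theorem of Schoenberg [11].
- The concatenation of features is taken from [4], and the tensor expansion of the exponential is classical.
- The scalar recursion $\delta\mapsto1-e^{-\delta}$ is that of survival in a critical Poisson branching process [3].

The contribution is to combine them into a shorter proof of a stronger statement.

The notation is as follows. The discrete set $\mathcal X$ is a disjoint union of finite nonempty objects $\mathcal S_p$. Each point $x$ has a descriptor $\psi(x)\in\mathbb R^s$, and $d(x,x')=\|\psi(x)-\psi(x')\|_2$. The context weight $g:\mathcal X\times\mathcal X\to\mathbb R$ vanishes between different objects. It need not be symmetric or nonnegative unless this is stated. Fix $\alpha\ge0$ and $\beta>0$, and put $\gamma=2\alpha/\beta$. On matrices, $\exp$, $\log$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

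Section 2 states the results and proves the Mercer condition. Section 3 compares the proofs, Section 4 discusses normalization, and Section 5 concludes. The two remaining proofs are in the appendix.

## 2. Kernel Design

**Definition 1 (Mercer and Subset Kernels).** *A symmetric function $k$ on $\mathcal X\times\mathcal X$ is Mercer if $\sum_{x,x'}a_xa_{x'}k(x,x')\ge0$ for every finitely supported real family $(a_x)$. Its subset kernel is*
$$K(\mathcal S,\mathcal S')=\sum_{x\in\mathcal S,\ x'\in\mathcal S'}k(x,x')\qquad(\mathcal S,\mathcal S'\subset\mathcal X\text{ finite}).$$

**Definition 2 (Context-Dependent Recursion).** *Given $k_0$, set $k_t=F(k_{t-1})$, where*
$$F(k)(x,x')=\exp\Big(-1-\frac{d(x,x')}{\beta}+\gamma\sum_{y,y'}g(x,y)\,g(x',y')\,k(y,y')\Big).\tag{1}$$

### 2.1. Approach

The recursion acts separately on each block $\mathcal S_p\times\mathcal S_q$. Fix one block, of size $n\times m$. Let $D$ be its matrix of distances, and let $P,Q$ be the matrices of $g$ on $\mathcal S_p,\mathcal S_q$. On this block, (1) reads
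$$f(\mu)=\exp(-1-D/\beta+T\mu),\qquad T\mu=\gamma P\mu Q^\top.$$
Choose $A\ge\max_{i,j}\sum_{k,\ell}|P_{ik}Q_{j\ell}|$ and put $\rho=\gamma A$, so that
$$\|T\mu\|_\infty\le\rho\|\mu\|_\infty.$$
The condition $2\alpha A\le\beta$ of [9] is $\rho\le1$. Under this condition, every $\mu$ with $\|\mu\|_\infty\le1$ satisfies
$$0<f(\mu)_{ij}\le c_{ij}e^{\rho}\le1,\qquad\text{where }c_{ij}=e^{-1-D_{ij}/\beta}.\tag{2}$$

With $0\log0=0$, the energy is
$$E(\mu)=\langle D,\mu\rangle+\beta\sum_{i,j}\mu_{ij}\log\mu_{ij}-\alpha\langle\mu,P\mu Q^\top\rangle.\tag{3}$$
The energy of [9] is the case where $g$ is the indicator of the neighbor relation, which is symmetric. It is minimized first over the simplex $\Delta=\{\mu\ge0:\sum\mu_{ij}=1\}$. The equality constraint is then dropped, leaving the cube $[0,1]^{n\times m}$, and the unnormalized recursion (1) is used for learning.

**Proposition 1.** *Let $g$ be symmetric.*

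*(a) The energy attains its minimum on $\Delta$. Every minimizer has the Gibbs form $\mu=f(\mu)/Z$, with $Z=\sum_{i,j}f(\mu)_{ij}$.*

*(b) The energy attains its minimum on the cube. If $\rho\le1$, every minimizer satisfies $\mu=f(\mu)$.*

**Proof.** See the appendix.

### 2.2. Mercer Condition

No symmetry of $g$ or upper bound on $\alpha$ is needed here.

**Proposition 2.** *If $k$ is Mercer, so is $F(k)$. Hence every $k_t$ is Mercer when $k_0$ is.*

**Proof.** Let $W$ be a finite union of objects. Factor the positive semi-definite matrix of $k$ on $W$ as $k(y,y')=\langle\phi_y,\phi_{y'}\rangle$.

Take $R>\max_{x\in W}\|\psi(x)\|_2$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^s$, and put $\kappa=\frac12\mathbb E|\theta_1|>0$. Regard $h_x(\theta,r)=\mathbf 1\{r\le\theta\cdot\psi(x)\}$ as an $L^2$ function, with Lebesgue measure on $r\in[-R,R]$. Since $\min(a,b)=\frac12(a+b-|a-b|)$, the symmetry of the sphere gives
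$$\langle h_x,h_{x'}\rangle=R+\mathbb E\min\big(\theta\cdot\psi(x),\,\theta\cdot\psi(x')\big)=R-\kappa\,d(x,x').$$
The exponent in (1) is therefore $\langle u_x,u_{x'}\rangle-C$, where
$$u_x=\Big(\frac{h_x}{\sqrt{\kappa\beta}},\ \sqrt\gamma\sum_yg(x,y)\phi_y\Big),\qquad C=1+\frac R{\kappa\beta}.$$
Expand the exponential and use $\langle u,v\rangle^j=\langle u^{\otimes j},v^{\otimes j}\rangle$. For any real $(a_x)_{x\in W}$,
$$\sum_{x,x'}a_xa_{x'}F(k)(x,x')=e^{-C}\sum_{j\ge0}\frac1{j!}\Big\|\sum_xa_x\,u_x^{\otimes j}\Big\|^2\ge0.\qquad\square\tag{4}$$

In particular, the context-free factor $F(0)=e^{-1-d/\beta}$ is Mercer, as the definition of a context-dependent kernel in [9] requires.

**Corollary 1.** *The subset kernel of a Mercer kernel is Mercer, for subsets of any finite sizes.*

**Proof.** Given finite subsets $V_i$ and reals $b_i$, put $a_x=\sum_{i:\,x\in V_i}b_i$. Then $\sum_{i,j}b_ib_jK(V_i,V_j)=\sum_{x,x'}a_xa_{x'}k(x,x')\ge0$. $\square$

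### 2.3. Algorithm and Setting

The algorithm chooses $\alpha$ so that $\rho\le1$ and repeats $\mu\leftarrow f(\mu)$ on each block. Its convergence is Proposition 3, in the appendix. The three propositions combine as follows.

**Theorem.** *Suppose that $2\alpha A\le\beta$ on every block. Then $F$ has exactly one fixed point $k_*$ with values in $[-1,1]$, and $k_t\to k_*$ whenever $|k_0|\le1$. Both $k_*$ and its subset kernel are Mercer. If $g$ is symmetric, each block of $k_*$ is the unique minimizer of (3) on the cube.*

**Proof.** Proposition 3 gives the fixed point and convergence. Starting from $k_0=0$, Proposition 2 shows that $k_*$ is a pointwise limit of Mercer kernels. Symmetry and the inequalities of Definition 1 pass to the limit, and Corollary 1 applies. By Proposition 1(b), a minimizer exists and every minimizer is a fixed point, so it equals the block of $k_*$. $\square$

## 3. Performance

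### 3.1. Range and Speed

Convergence in [9] requires both $\rho\le1$ and $L<1$, where $L=\gamma Be^\rho$ and $B\ge\sum c_{ij}$. The second condition is restrictive. When an object with $n$ points is compared with itself, $B\ge n/e$. At the setting recommended in [9], namely $\rho=1$ and $A=1$, this gives $L\ge n$, so the condition fails.

The theorem covers this setting. Its proof also gives a rate that does not depend on the sizes of the objects:
$$\sup|k_t-k_*|\le\min\Big(2\rho^t,\ \frac2{t+1}\Big).$$
Both bounds follow by induction from (7) below, starting at $\delta_0=2$. The first uses $1-e^{-z}\le z$. The second uses $1-e^{-z}\le2z/(2+z)$ for $z\ge0$, which is a rearrangement of $\tanh(z/2)\le z/2$.

The threshold $\rho\le1$ cannot be raised in general. Take $D=0$ and nonnegative $P,Q$ with unit row sums, so that $A=1$, and let $\rho>1$. The least entry $a>0$ of a fixed point would satisfy $a\ge e^{\rho a-1}\ge\rho a>a$, which is impossible.

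### 3.2. Comparison

| Statement in [9] | Proof in [9] | Proof here |
|---|---|---|
| Prop. 1, Gibbs form | Substitution, Lagrangian and elimination of the multiplier; the cube is left to a similar argument | One directional derivative, covering both domains and their boundaries |
| Prop. 3, Mercer condition | Context computation and cited closure under products and exponentials; positivity of $e^{-d/\beta}$ is used without proof | One sum of squares, including the distance term |
| Cor. 1, subset kernel | Equal sizes are proved and general sizes are cited | One line for all sizes |
| Prop. 4, convergence | Derivative bounds and a contraction theorem, for $L<1$ | One inequality and nested sets, for every $L$ |

The largest saving is in the variational step. The original Mercer induction is already brief once its inputs are granted. Proposition 2 keeps that induction, and its gain is that it needs none of those inputs. Inequality (6) below sharpens the Lipschitz estimate of [9]. This step-by-step comparison is with [9]; I have not checked the proofs in [8, 10] in the same way.

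## 4. Remarks and Discussion

Proposition 1 of [9] is written with an iteration index, and its proof identifies the solution as a fixed point. Proposition 1(a) above is that statement, for every $\alpha$.

The normalized iteration $\mu\leftarrow f(\mu)/Z$ also finds this solution whenever $\rho<2$, which includes the range used in [9]. Indeed, the Jacobian of $z\mapsto\pi=e^z/\sum_ae^{z_a}$ is $\operatorname{diag}(\pi)-\pi\pi^\top$. Its absolute row sums are $2\pi_a(1-\pi_a)\le\frac12$ (see [6], and [2] for related bounds). The normalized update thus contracts $\|\cdot\|_\infty$ by the factor $\rho/2$, and its iterates tend to the minimizer.

Some bound on $\alpha$ is necessary for this. Take two objects, each made of two mutual neighbors, with $D=0$ and $\gamma=5$. If $\mu\in\Delta$ has $\mu_{11}\ge0.9$, the next iterate has $\mu_{22}\ge1/(1+3e^{-4})>0.9$. The same holds with the two entries exchanged, so the iterates oscillate.

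As in [9], the Mercer statement concerns the unnormalized kernel. Normalizing each block can destroy positivity, even for $\alpha=0$. Take objects $\{a\}$, $\{b\}$ and $\{a',b'\}$ with $\psi(a)=\psi(a')\ne\psi(b)=\psi(b')$. After normalization, $k(a,a)=k(a,b)=k(b,b)=1$, so any Gram representation assigns the same vector to $a$ and $b$. Yet $k(a,a')>\frac12>k(b,a')$.

## 5. Conclusion

The context-dependent kernel theorem follows from a directional derivative, a sum of squares and a scalar inequality. The single condition $2\alpha A\le\beta$ ensures convergence to a Mercer kernel. For symmetric contexts, this kernel is the unique global minimizer of the energy on the cube.

## Appendix

### Proposition 1 (cont.)

**Proof.** The energy is continuous and both domains are compact, so minimizers exist. Since $P$ and $Q$ are symmetric, at every matrix $\nu$ with positive entries we have
$$\nabla E(\nu)=D+\beta(1+\log\nu)-2\alpha P\nu Q^\top=\beta\big(\log\nu-\log f(\nu)\big).$$

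Let $\mu$ be a minimizer and let $v=f(\mu)/Z$ be its update, with $Z=1$ in case (b). The matrix $v$ is positive and lies in the domain, by normalization in case (a) and by (2) in case (b). The same then holds for $\mu_\varepsilon=\mu+\varepsilon(v-\mu)$ when $0<\varepsilon\le1$. In both cases $(\log Z)\sum_{i,j}(v_{ij}-\mu_{ij})=0$. Therefore
$$\lim_{\varepsilon\downarrow0}\frac{d}{d\varepsilon}E(\mu_\varepsilon)=-\beta\sum_{i,j}(v_{ij}-\mu_{ij})(\log v_{ij}-\log\mu_{ij}),\tag{5}$$
where a summand with $\mu_{ij}=0$ is $+\infty$.

The logarithm is strictly increasing, so this limit lies in $[-\infty,0)$ if $v\ne\mu$. The mean value theorem would then give $E(\mu_\varepsilon)<E(\mu)$ for small $\varepsilon$. Hence $v=\mu$. $\square$

### Convergence

Let $\mathcal B=\{\mu\in\mathbb R^{n\times m}:\|\mu\|_\infty\le1\}$, let $B\ge\sum_{i,j}c_{ij}$, and put
$$L=\gamma Be^\rho=\frac{2B\alpha}\beta\exp\Big(\frac{2\alpha A}\beta\Big).$$

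**Proposition 3.** *If $\rho\le1$, then $f(\mathcal B)\subset\mathcal B$, the map $f$ has a unique fixed point $\mu_*$ in $\mathcal B$, and $f^t(\mu)\to\mu_*$ for every $\mu\in\mathcal B$. If also $|g|\le1$, then $f$ is $L$-Lipschitz on $\mathcal B$ for $\|\cdot\|_1$, and consequently*
$$\|f^t(\mu)-\mu_*\|_1\le L^t\|\mu-\mu_*\|_1.$$

**Proof.** The inclusion follows from (2). For $\mu,\nu\in\mathcal B$, the identity $|e^a-e^b|=e^{\max(a,b)}(1-e^{-|a-b|})$ and (2) give
$$|f(\mu)_{ij}-f(\nu)_{ij}|\le c_{ij}e^\rho\big(1-e^{-\|T(\mu-\nu)\|_\infty}\big).\tag{6}$$

The sets $f^t(\mathcal B)$ are nonempty, compact and nested. Since $c_{ij}e^\rho\le1$, their diameters $\delta_t$ for $\|\cdot\|_\infty$ satisfy
$$\delta_{t+1}\le1-e^{-\rho\delta_t}.\tag{7}$$
The diameters decrease to a limit $\delta\ge0$ with $\delta\le1-e^{-\delta}$, which forces $\delta=0$. The intersection of the sets is therefore a single point $\mu_*$, and every orbit tends to it. This intersection is mapped into itself by $f$ and contains every fixed point in $\mathcal B$. Thus $\mu_*$ is the unique fixed point.

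Finally, if $|g|\le1$, the last factor in (6) is at most $\|T(\mu-\nu)\|_\infty\le\gamma\|\mu-\nu\|_1$. Summing (6) over $i,j$ gives the Lipschitz constant $L$. $\square$

## References

[1] N. N. Chentsov. Lévy Brownian motion for several parameters and generalized white noise. *Theory of Probability and its Applications*, 2:265–266, 1957.

[2] B. Gao and L. Pavel. On the properties of the softmax function with application in game theory and reinforcement learning. arXiv:1704.00805, 2017.

[3] T. E. Harris. *The Theory of Branching Processes*. Springer, 1963.

[4] M. Jiu and H. Sahbi. Learning deep context-network architectures for image annotation. arXiv:1803.08794, 2018.

[5] H. Mine and M. Fukushima. A minimization method for the sum of a convex function and a continuously differentiable function. *Journal of Optimization Theory and Applications*, 33:9–23, 1981.

[6] P. Nair. Softmax is 1/2-Lipschitz: a tight bound across all $\ell_p$ norms. arXiv:2510.23012, 2025.

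[7] A. Rangarajan, A. Yuille, and E. Mjolsness. Convergence properties of the softassign quadratic assignment algorithm. *Neural Computation*, 11(6), 1999.

[8] H. Sahbi, J.-Y. Audibert, and R. Keriven. Context-dependent kernels for object classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33:699–708, 2011.

[9] H. Sahbi, J.-Y. Audibert, J. Rabarisoa, and R. Keriven. Context-dependent kernel design for object matching and recognition. *CVPR*, 2008.

[10] H. Sahbi, J.-Y. Audibert, J. Rabarisoa, and R. Keriven. Robust matching and recognition using context-dependent kernels. *ICML*, 2008.

[11] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44(3):522–536, 1938.
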